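\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbT}{\mathbb T}
\newcommand{\bbU}{\mathbb U}
\newcommand{\bbY}{\mathbb Y}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\calf}{\mathcal F}
\newcommand{\calg}{\mathcal G}
\newcommand{\sfp}{\mathsf p}
\newcommand{\ep}{\varepsilon}
\newcommand{\ol}{\overline}

\begin{document}

\title{Pathwise quasi-likelihood analysis for a locally asymptotically quadratic random field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\it Summary}\quad
Yoshida's quasi-likelihood analysis derives a polynomial type large deviation inequality from moment bounds and the non-degeneracy of a key index. It then obtains limit theorems, with convergence of moments, for the quasi-maximum likelihood and quasi-Bayesian estimators. We give a short, self-contained proof of all these results. The hypotheses control the tails of six random variables. Let $R_T$ be the largest of them, after each is raised to a suitable power. Direct substitution shows that, outside the ball of radius $R_T$, the quasi-likelihood ratio lies below a fixed integrable function. The large deviation inequality and pathwise bounds for both estimators follow. No weak convergence of random fields or summation over shells is needed. For moments of order $p$ of the quasi-Bayesian estimator, the requirement $L>(p+1)\vee2$ on the tail exponent is reduced to $L>p$.

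\medskip\noindent
{\it Keywords and phrases}\quad
Quasi-likelihood analysis, polynomial type large deviation, random radius, quasi-Bayesian estimator, convergence of moments, non-ergodic statistics.

\section{Introduction}

Ibragimov and Has'minskii \cite{IH} showed how to read the behavior of an estimator, including its moments, from the likelihood ratio random field. Kutoyants \cite{Ku} carried their method over to stochastic processes. Its hardest input is a bound on the field far from the origin. For a locally asymptotically quadratic field, Yoshida \cite{Y11} obtained such a bound from moment conditions, in the form of a polynomial type large deviation (PLD) inequality. The resulting quasi-likelihood analysis (QLA) has been used for volatility estimation (Uchida and Yoshida \cite{UY}), L\'evy driven equations (Masuda \cite{Ma}), model comparison (Eguchi and Masuda \cite{EM}) and penalized estimation (Kinoshita and Yoshida \cite{KY}).

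The most accessible general account we know is Yoshida \cite{Y21}. Its main results are the PLD inequality (Theorem 2.3 there) and the limit theorems for the quasi-maximum likelihood estimator (QMLE, Theorem 2.7) and the quasi-Bayesian estimator (QBE, Theorem 2.9). The first is reduced to Theorem 1 of \cite{Y11} by checking six conditions, one of them in a modified form. The other two pass through tightness and weak convergence in spaces of continuous functions, an argmax argument, two summations over shells, and a negative moment of the normalizing integral taken from Lemma 2 of \cite{Y11}. The conditional theory in \cite{Y18} follows a similar route.

Our purpose is to prove the three theorems directly. We write down a random radius $R_T$ such that, for some $\rho<1$, the quasi-likelihood ratio $\bbZ_T$ satisfies
\[
\bbZ_T(u)\le\exp\big(-|u|^{2-\rho}\big)\quad(|u|>R_T),
\qquad P[R_T\ge r]\le Cr^{-L}.
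\]
The tail bound merely restates the hypotheses. The bound on $\bbZ_T$ is a computation at a single point $u$ and a single $\omega$. Together they contain the PLD inequality. They also give domination on all shells at once, so that the steps listed above can be omitted. In particular, the normalized errors of the two estimators satisfy
\[
|\hat u^M_T|\le R_T,\qquad |\hat u^B_T|\le C\big\{R_T+\log(1+|\Gamma|)\big\}
\]
for large $T$, where $\Gamma$ is the limiting information matrix. The tools are Taylor's formula, Markov's inequality, the lemmas of Fatou and Slutsky, and uniform integrability. No hypothesis of \cite{Y21} is strengthened, and those for the QBE are weakened (Remark \ref{rem:compare}).

Several ingredients are borrowed. The conditions and their exponents are Yoshida's \cite{Y11,Y21}. So is the division of the parameter space into a shrinking ball, where Taylor's formula is used, and its complement, where the key index is used. Expansion of the likelihood equation is classical (Cram\'er \cite{Cr}). So is the weighted $L^1$ comparison of a posterior with a Gaussian density (Bickel and Yahav \cite{BY}, Chernozhukov and Hong \cite{CH}). Bounding a Bayes estimator by comparing the tail of $\bbZ_T$ with its size on a small ball goes back to \cite{IH}. Ogihara \cite{Og} does this for general loss functions, assuming a PLD inequality and a polynomial lower tail bound for $\log\bbZ_T$ on balls. Related direct approaches are the finite sample theory of Spokoiny \cite{Sp} and the work of Nguyen \cite{Ng}, who proves moment convergence of the maximum likelihood estimator for ergodic diffusions from moments of all orders, without a PLD inequality. What we add is the explicit radius $R_T$ and the derivation of the whole theory from it.

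\section{A pathwise QLA in non-ergodic statistics}

Let $\Theta\subset\bbR^\sfp$ be bounded and open, let $\theta^*\in\Theta$, and let $\bbT\subset[0,\infty)$ be unbounded. For $T\in\bbT$, let $\bbH_T$ be a random field on a probability space $(\Omega,\calf,P)$ whose paths are continuous on $\ol\Theta$ and of class $C^2$ on $\Theta$. We write $U(\theta,r)$ for the open ball, $|\cdot|$ for the Euclidean and operator norms, and $\star$ for transposition. The letter $C$ denotes finite constants that do not depend on $T$, $r$, $u$ or $\omega$.

Take invertible matrices $a_T$ with $|a_T|\to0$ as $T\to\infty$, and put $b_T=1/\lambda_{\min}(a_T^\star a_T)$. As in \cite{Y21}, we assume that $|a_T|^2\le C_0b_T^{-1}$ for a constant $C_0$. The local parameter space is $\bbU_T=\{u;\ \theta^*+a_Tu\in\Theta\}$. Put
\begin{align*}
\Delta_T&=a_T^\star\,\partial_\theta\bbH_T(\theta^*),&
\bbY_T(\theta)&=b_T^{-1}\{\bbH_T(\theta)-\bbH_T(\theta^*)\},\\
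\Gamma_T(\theta)&=-a_T^\star\,\partial_\theta^2\bbH_T(\theta)\,a_T,&
\bbZ_T(u)&=\exp\{\bbH_T(\theta^*+a_Tu)-\bbH_T(\theta^*)\}
\end{align*}
for $\theta\in\Theta$ and $u\in\ol{\bbU}_T$. We are also given a symmetric random $\sfp\times\sfp$ matrix $\Gamma$, a continuous random field $\bbY$ on $\Theta$, and a number $L>0$. The following are the conditions of \cite{Y21}, where the exponent $L/\kappa_i$ is called $M_i$.

\begin{description}
\item[{[S1]}] The numbers $\alpha,\beta_1,\beta_2,\rho_1,\rho_2$ satisfy $\alpha>0$, $0<\beta_1<1/2$ and $\beta_2\ge0$, and the following six numbers are positive:
\begin{align*}
\kappa_1&=1-\rho_1,&\kappa_2&=1-2\beta_2-\rho_2,&\kappa_3&=\frac{\alpha}{1-\alpha}-\rho_1,\\
\kappa_4&=\frac{2\beta_1}{1-\alpha}-\rho_1,&\kappa_5&=\rho_1,&\kappa_6&=\rho_2-2\alpha.
\end{align*}
\end{description}
It follows that $\rho:=\rho_1\vee\rho_2<1$, that $\alpha<1/2$, and that every $\kappa_i<2$. Put $\delta_T=b_T^{-\alpha/2}$ and $B_T=U(\theta^*,\delta_T)$.

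\begin{description}
\item[{[S2]}] There is a positive random variable $\chi_0$, the key index, such that
\begin{equation}\label{eq:key}
\bbY(\theta)\le-\chi_0|\theta-\theta^*|^2\qquad(\theta\in\Theta).
\end{equation}
Moreover, for all $r>0$,
\[
P\big[\lambda_{\min}(\Gamma)<r^{-\kappa_5}\big]\le Cr^{-L},\qquad
P\big[\chi_0\le r^{-\kappa_6}\big]\le Cr^{-L}.
\]
\item[{[S3]}] With $\|V\|_m=(E[|V|^m])^{1/m}$ for $m>0$,
\begin{description}
\item[(i)] $\displaystyle\sup_{T}\|\Delta_T\|_{L/\kappa_1}<\infty$;
\item[(ii)] $\displaystyle\sup_{T}\Big\|b_T^{1/2-\beta_2}\sup_{\Theta\setminus B_T}|\bbY_T-\bbY|\Big\|_{L/\kappa_2}<\infty$;
\item[(iii)] $\displaystyle\sup_{T}\Big\|\sup_{\theta\in\Theta,\,|\theta-\theta^*|\le\delta}|\Gamma_T(\theta)-\Gamma_T(\theta^*)|\Big\|_{L/\kappa_3}=O(\delta)$ as $\delta\downarrow0$;
\item[(iv)] $\displaystyle\sup_{T}\big\|b_T^{\beta_1}|\Gamma_T(\theta^*)-\Gamma|\big\|_{L/\kappa_4}<\infty$.
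\end{description}
\end{description}
A supremum over the empty set is taken to be $0$. By [S2], $\Gamma$ is positive definite outside a null set, which we discard.

\begin{theorem}\label{thm:pld}
Let $L>0$ and assume $[S1]$--$[S3]$. There are random variables $R_T\ge1$ such that, for all $T\in\bbT$ and $r>0$,
\begin{gather}
P[R_T\ge r]\le Cr^{-L},\label{eq:tail}\\
\bbZ_T(u)\le\exp\big(-|u|^{2-\rho}\big)\qquad(u\in\ol{\bbU}_T,\ |u|>R_T).\label{eq:env}
\end{gather}
In particular, the PLD inequality holds: for all $T\in\bbT$ and $r>0$,
\begin{equation}\label{eq:pld}
P\bigg[\sup_{u\in\ol{\bbU}_T,\ |u|\ge r}\bbZ_T(u)\ge\exp\big(-2^{-1}r^{2-(\rho_1\vee\rho_2)}\big)\bigg]\le Cr^{-L}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $d\ge1$ with $\Theta\subset U(\theta^*,d)$. By the definition of $b_T$,
\begin{equation}\label{eq:scale}
|u|\le b_T^{1/2}|a_Tu|\le d\,b_T^{1/2}\qquad(u\in\ol{\bbU}_T).
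\end{equation}
Fix $\delta_*\in(0,1]$ such that $U(\theta^*,\delta_*)\subset\Theta$ and the left side of [S3](iii) is at most $C\delta$ for $\delta\le\delta_*$. If $\delta_T>\delta_*$, take the constant $R_T=d\,\delta_*^{-1/\alpha}$. It satisfies \eqref{eq:tail}, and \eqref{eq:env} is vacuous by \eqref{eq:scale}. If $\delta_T\le\delta_*$, take
\[
R_T=1\vee\max_{1\le i\le6}X_i^{1/\kappa_i},
\]
where
\begin{align*}
X_1&=|\Delta_T|,&X_2&=b_T^{1/2-\beta_2}\sup_{\Theta\setminus B_T}|\bbY_T-\bbY|,\\
X_3&=b_T^{\alpha/2}\sup_{B_T}|\Gamma_T-\Gamma_T(\theta^*)|,&X_4&=b_T^{\beta_1}|\Gamma_T(\theta^*)-\Gamma|,\\
X_5&=6/\lambda_{\min}(\Gamma),&X_6&=2d^2/\chi_0.
\end{align*}
We have $P[X_i\ge r^{\kappa_i}]\le Cr^{-L}$, by [S3] and Markov's inequality for $i\le4$, and by [S2] with $r$ rescaled for $i=5,6$. This gives \eqref{eq:tail}.

By continuity, it suffices to prove \eqref{eq:env} for $u\in\bbU_T$. Let $x=|u|>R_T$, so that $X_i\le x^{\kappa_i}$ for all $i$.

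Suppose first that $|a_Tu|<\delta_T$. Put $Q_T(u)=\Delta_T^\star u-\frac12u^\star\Gamma u$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
|\log\bbZ_T(u)-Q_T(u)|\le\tfrac12\ep_T|u|^2,\qquad
\ep_T:=\sup_{B_T}|\Gamma_T-\Gamma|\le b_T^{-\alpha/2}X_3+b_T^{-\beta_1}X_4.
\end{equation}
The bounds on $X_1$ and $X_5$ give
\begin{equation}\label{eq:Q}
Q_T(u)\le x^{2-\rho_1}-3x^{2-\rho_1}=-2x^{2-\rho_1}.
\end{equation}
By \eqref{eq:scale}, $b_T^{-1}\le x^{-2/(1-\alpha)}$, so the bounds on $X_3$ and $X_4$ give $\ep_T\le2x^{-\rho_1}$. Hence $\log\bbZ_T(u)\le-x^{2-\rho_1}$.

Suppose next that $|a_Tu|\ge\delta_T$. Put $y=d\,b_T^{1/2}\ge x$. By \eqref{eq:key}, $X_6\le y^{\kappa_6}$ and $X_2\le y^{\kappa_2}$,
\begin{align*}
\log\bbZ_T(u)&\le-\chi_0b_T^{1-\alpha}+X_2b_T^{1/2+\beta_2}
\le-d^{-2}\chi_0\,y^{2-2\alpha}+X_2\,y^{1+2\beta_2}\\
&\le-2y^{2-\rho_2}+y^{2-\rho_2}\le-x^{2-\rho_2}.
\end{align*}
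Since $x>1$, both cases yield \eqref{eq:env}. Finally, by \eqref{eq:env}, the event in \eqref{eq:pld} is contained in $\{R_T\ge r\}$.
\end{proof}

\begin{remark}
(i) This proof does not use the assumption $|a_T|^2\le C_0b_T^{-1}$.
(ii) Up to a constant in the exponent, a bound like \eqref{eq:env} can be recovered from \eqref{eq:pld} by summing over dyadic shells; compare the proof of Theorem 1 in \cite{KY}. The gain comes from proving \eqref{eq:env} first, because it is the form that the estimators need.
\end{remark}

We keep the notation of the proof, and from now on take $T$ so large that $\delta_T\le\delta_*$. Note that \eqref{eq:taylor} holds for every $u$ with $|a_Tu|<\delta_T$, and \eqref{eq:Q} for every $u\in\bbR^\sfp$ with $x=|u|>R_T$. The variables $R_T$ and $X_i$ are tight by \eqref{eq:tail}, and $b_T\to\infty$. Hence
\begin{equation}\label{eq:small}
\ep_T\to^p0\qquad\text{and}\qquad|a_T|/\delta_T\le C_0^{1/2}b_T^{-(1-\alpha)/2}\to0.
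\end{equation}

Let $\calg\subset\calf$ be a $\sigma$-field for which $\Gamma$ is measurable. We write $V_T\to^{d_s(\calg)}V$ if $(V_T,\Psi)\to^d(V,\Psi)$ for every $\calg$-measurable random vector $\Psi$. Here $V$ lives on an extension of $(\Omega,\calf,P)$, with expectation $\bbE$. To identify limit laws we shall assume
\begin{equation}\label{eq:clt}
\Delta_T\to^{d_s(\calg)}\Delta,
\end{equation}
and then we put $\hat u=\Gamma^{-1}\Delta$. For $p\ge0$, let $\mathcal C_p$ be the set of continuous functions $f$ on $\bbR^\sfp$ with $\limsup_{|u|\to\infty}|u|^{-p}|f(u)|<\infty$.

A QMLE is a measurable maximizer $\hat\theta^M_T$ of $\bbH_T$ over $\ol\Theta$; it need not be unique. Put $\hat u^M_T=a_T^{-1}(\hat\theta^M_T-\theta^*)$.

\begin{theorem}\label{thm:qmle}
Let $L>0$ and assume $[S1]$--$[S3]$.
\begin{description}
\item[(a)] $|\hat u^M_T|\le R_T$, and $\hat u^M_T-\Gamma^{-1}\Delta_T\to^p0$ as $T\to\infty$.
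\item[(b)] If \eqref{eq:clt} holds and $0\le p<L$, then $E[f(\hat u^M_T)\Phi]\to\bbE[f(\hat u)\Phi]$ for all $f\in\mathcal C_p$ and all bounded $\calg$-measurable $\Phi$.
\end{description}
\end{theorem}

\begin{proof}
Since $\bbZ_T(\hat u^M_T)\ge\bbZ_T(0)=1$, \eqref{eq:env} forces $|\hat u^M_T|\le R_T$. By \eqref{eq:small}, $\hat\theta^M_T$ then lies in $B_T$ with probability tending to one. On that event $\partial_\theta\bbH_T(\hat\theta^M_T)=0$, that is,
\[
\Delta_T=\int_0^1\Gamma_T(\theta^*+sa_T\hat u^M_T)\,ds\;\hat u^M_T,
\]
and so $|\hat u^M_T-\Gamma^{-1}\Delta_T|\le|\Gamma^{-1}|\,\ep_TR_T\to^p0$. This proves (a).

By (a), \eqref{eq:clt} and Slutsky's lemma, $f(\hat u^M_T)\Phi\to^df(\hat u)\Phi$. These variables are dominated by $CR_T^p$, which is uniformly integrable by \eqref{eq:tail}. This proves (b).
\end{proof}

Let $\varpi$ be a continuous prior density on $\Theta$, bounded and bounded away from zero. The QBE and its normalized error are
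\[
\hat\theta^B_T=\frac{\int_\Theta\theta\,e^{\bbH_T(\theta)}\varpi(\theta)\,d\theta}{\int_\Theta e^{\bbH_T(\theta)}\varpi(\theta)\,d\theta},
\qquad\hat u^B_T=a_T^{-1}(\hat\theta^B_T-\theta^*).
\]
For moments of order $p$ we need either one of the following conditions.
\begin{description}
\item[{[B1]}] There are $q,c_0,\delta>0$ and $T_0\in\bbT$ such that $E[|\log\bbZ_T(u)|^q]\le c_0|u|^q$ for all $T\ge T_0$ and $|u|<\delta$.
\item[{[B2]}] $E[\{\log(1+|\Gamma|)\}^p]<\infty$.
\end{description}

\begin{theorem}\label{thm:qbe}
Let $L>0$ and assume $[S1]$--$[S3]$.
\begin{description}
\item[(a)] $\hat u^B_T-\Gamma^{-1}\Delta_T\to^p0$ as $T\to\infty$. Hence $\hat u^B_T\to^{d_s(\calg)}\hat u$ under \eqref{eq:clt}.
\item[(b)] There is $T_1\in\bbT$ such that $|\hat u^B_T|\le C\{R_T+\log(1+|\Gamma|)\}$ for all $T\ge T_1$.
\item[(c)] Let $0\le p<L$. If \eqref{eq:clt} and one of $[B1]$, $[B2]$ hold, then $E[f(\hat u^B_T)\Phi]\to\bbE[f(\hat u)\Phi]$ for all $f\in\mathcal C_p$ and all bounded $\calg$-measurable $\Phi$.
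\end{description}
\end{theorem}

\begin{proof}
Put $F_T(u)=\bbZ_T(u)\varpi(\theta^*+a_Tu)/\varpi(\theta^*)$ on $\bbU_T$ and $F_T=0$ elsewhere, so that $\hat u^B_T=\int uF_T\,du\big/\int F_T\,du$. Put $G_T=e^{Q_T}$. By \eqref{eq:env} and \eqref{eq:Q},
\begin{equation}\label{eq:dom}
F_T(u)+G_T(u)\le Ce^{-|u|}\qquad(|u|>R_T).
\end{equation}

(a) Fix $K\ge1$. On the event $\{R_T\le K\}$ we have $|\Delta_T|\le K$, so $G_T(u)\le e^{K^2}$ for $|u|\le K$. Thus, on this event,
\[
J_T:=\int(1+|u|)|F_T-G_T|\,du
\le C_K\sup_{|u|\le K}\Big|\frac{F_T}{G_T}-1\Big|+C\int_{|u|>K}(1+|u|)e^{-|u|}\,du,
\]
where only the first constant depends on $K$. The supremum tends to zero in probability by \eqref{eq:taylor}, \eqref{eq:small} and the continuity of $\varpi$. Letting $T\to\infty$ and then $K\to\infty$, and using \eqref{eq:tail}, we get $J_T\to^p0$.

The function $G_T$ is a multiple of a Gaussian density with mean $v_T=\Gamma^{-1}\Delta_T$, and $\int G_T\,du\ge\gamma:=(2\pi)^{\sfp/2}(\det\Gamma)^{-1/2}>0$. Therefore, when $J_T<\gamma$,
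\[
|\hat u^B_T-v_T|=\frac{\big|\int(u-v_T)(F_T-G_T)\,du\big|}{\int F_T\,du}\le\frac{(1+|v_T|)J_T}{\gamma-J_T}.
\]
Since $v_T$ is tight, (a) follows.

(b) Choose $T_1$ so that $|a_T|<\delta_T\le\delta_*$ for $T\ge T_1$. Then $b_T\ge1$, and since $X_i\le R_T^2$,
\[
|\Delta_T|+|\Gamma|+\ep_T\le N:=|\Gamma|+3R_T^2.
\]
By \eqref{eq:taylor}, $\log\bbZ_T(u)\ge-1$ for $|u|\le1/N$, whence $\int F_T\,du\ge N^{-\sfp}/C$. Split the numerator of $\hat u^B_T$ at the radius $r=R_T+2\sfp\log N$. By \eqref{eq:dom},
\[
|\hat u^B_T|\le r+CN^\sfp\int_{|u|>r}|u|e^{-|u|}\,du\le r+CN^\sfp e^{-r/2}\le r+C.
\]
As $\log N\le\log(1+|\Gamma|)+2R_T$, this proves (b).

(c) Under [B2], part (b) and \eqref{eq:tail} show that $\{|\hat u^B_T|^p\}_{T\ge T_1}$ is uniformly integrable, and the claim follows from (a). It remains to see that [B1] implies [B2]. For $|u|<\delta$, \eqref{eq:taylor} and \eqref{eq:small} give
\[
\log\bbZ_T(u)+\log\bbZ_T(-u)\to^p-u^\star\Gamma u,
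\]
so $u^\star\Gamma u\in L^q$ by [B1] and Fatou's lemma. Taking $u$ along the coordinate axes, we obtain $|\Gamma|\le\operatorname{tr}\Gamma\in L^q$. Hence [B2] holds for every $p$.
\end{proof}

\begin{remark}\label{rem:compare}
Theorems \ref{thm:pld}, \ref{thm:qmle} and \ref{thm:qbe} contain Theorems 2.3, 2.7 and 2.9 of \cite{Y21}, respectively. In \cite{Y21}, assertion (a) of Theorem \ref{thm:qbe} requires $L>1$, and assertion (c) requires $L>(p+1)\vee2$ together with [B1] for some $q>\sfp$. The additional unit of $L$ there is the cost of summing probabilities over shells of unit width.
\end{remark}

\begin{remark}
Assertion (c) fails if both [B1] and [B2] are dropped. Let $\Theta=(-1,3)$, $\theta^*=0$, $a_T=T^{-1/2}$ for $T\ge1$, and let $\varpi$ be constant. Take a random $\Gamma\ge1$ and a smooth $\varphi:\bbR\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ on $[2,3]$. Put
\[
\bbH_T(\theta)=T\,\bbY(\theta)=-\tfrac12T\theta^2\{1+(\Gamma-1)\varphi(\theta)\}.
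\]
Then $\Delta_T=0$, $\bbY_T=\bbY$, and $\Gamma_T=\Gamma$ on $(-1,1)$. So [S2] and [S3] hold for every $L$ with $\chi_0=1/2$, and $\hat u=0$. If $\log\Gamma\ge9T+2$, then
\[
\int_{-1}^1e^{\bbH_T}d\theta\le(2\pi/\Gamma)^{1/2}\le e^{-9T/2}\le\int_1^3e^{\bbH_T}d\theta,
\]
and $\hat\theta^B_T\ge1/2$ because $\bbH_T$ is even on $(-1,1)$. Choosing $P[\log\Gamma\ge t]=1/\log t$ for $t\ge e$ gives $E[|\hat u^B_T|^p]\to\infty$ for every $p>0$.
\end{remark}

When moments of all orders are available, the exponents in [S1] need not be specified.
\begin{description}
\item[{[T1]}] Inequality \eqref{eq:key} holds with a positive random variable $\chi_0$, and for every $L>0$,
\[
\sup_{r>0}r^L\big(P[\chi_0\le r^{-1}]+P[\lambda_{\min}(\Gamma)<r^{-1}]\big)<\infty.
\]
\item[{[T2]}] There are $\eta_1,\eta_2>0$ such that, for every $m>1$, the variables
\[
|\Delta_T|,\qquad b_T^{\eta_1}\sup_\Theta|\bbY_T-\bbY|,\qquad b_T^{\eta_2}|\Gamma_T(\theta^*)-\Gamma|
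\]
are bounded in $L^m$ uniformly in $T$, and [S3](iii) holds with the norm $\|\cdot\|_m$.
\end{description}

\begin{theorem}\label{thm:all}
Assume $[T1]$, $[T2]$ and \eqref{eq:clt}, and let $\mathsf A\in\{M,B\}$. If $\mathsf A=B$, assume also that $|\Gamma|\in L^q$ for some $q>0$. Then $\hat u^{\mathsf A}_T-\Gamma^{-1}\Delta_T\to^p0$, and $E[f(\hat u^{\mathsf A}_T)\Phi]\to\bbE[f(\hat u)\Phi]$ for all $f\in\bigcup_{p}\mathcal C_p$ and all $\calg$-measurable $\Phi\in\bigcup_{s>1}L^s$.
\end{theorem}

\begin{proof}
We may discard the indices $T$ with $b_T<1$. Put $\eta=\min\{\eta_1,\eta_2,1/4\}$ and
\[
\beta_1=\rho_2=\eta,\qquad\beta_2=1/2-\eta,\qquad\alpha=\rho_1=\eta/3.
\]
Then [S1]--[S3] hold for every $L$. Theorems \ref{thm:qmle} and \ref{thm:qbe} give the first claim, and show that $\limsup_{T}\|\hat u^{\mathsf A}_T\|_m<\infty$ for every $m$. So $f(\hat u^{\mathsf A}_T)\Phi$ converges in law to $f(\hat u)\Phi$, and by H\"older's inequality it is uniformly integrable for large $T$.
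\end{proof}

\section{Consequences in ergodic statistics}

Now let $\bbY$ and $\Gamma$ be deterministic. Then [B2] is automatic, so the two estimators can be treated under identical hypotheses. The conditions of \cite[Section 3]{Y21} are as follows.
\begin{description}
\item[{[U1]}] The matrix $\Gamma$ is positive definite, and \eqref{eq:key} holds with a constant $\chi_0>0$.
\item[{[U2]}] We have $0<2\alpha<\rho_2<1-2\beta_2\le1$ and $0<\beta_1<1/2$. Condition [S3](ii) holds. Conditions [S3](i), (iii) and (iv) hold with the norms of orders $M_1$, $M_3$ and $M_4$, respectively, for some
\[
M_1>L,\qquad M_3>\frac{L(1-\alpha)}{\alpha},\qquad M_4>\frac{L(1-\alpha)}{2\beta_1}.
\]
\end{description}

\begin{theorem}\label{thm:erg}
Let $L>0$ and assume $[U1]$ and $[U2]$. Let $\mathsf A\in\{M,B\}$.
\begin{description}
\item[(a)] The conclusions of Theorem \ref{thm:pld} hold with $\rho_2$ in place of $\rho=\rho_1\vee\rho_2$.
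\item[(b)] $\hat u^{\mathsf A}_T-\Gamma^{-1}\Delta_T\to^p0$ as $T\to\infty$.
\item[(c)] If $\Delta_T\to^d\Delta$ and $0\le p<L$, then $E[f(\hat u^{\mathsf A}_T)]\to\bbE[f(\hat u)]$ for all $f\in\mathcal C_p$.
\end{description}
Under $[U1]$ and $[T2]$, assertion (b) holds, and (c) holds for every $p\ge0$.
\end{theorem}

\begin{proof}
As $\rho_1\downarrow0$, the numbers $L/\kappa_1$, $L/\kappa_3$ and $L/\kappa_4$ tend to the three lower bounds in [U2]. Hence [S1] and [S3] hold for a sufficiently small $\rho_1\in(0,\rho_2]$. Condition [U1] implies both [S2] and [T1]. Apply the theorems of Section 2 with the trivial $\sigma$-field $\calg$.
\end{proof}

\end{document}
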